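# The lifetime of wave boundaries in a one-dimensional kinematic model of retinal waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stage II retinal waves are stopped by the refractory trace of earlier waves. We ask how many waves one such boundary can stop. We consider a one-dimensional kinematic model with constant wave speed, Poisson initiation and sharp refractory periods, started from two patches close to antiphase. If the absolute refractory period is at most half of the recovery time, at most one wave is stopped. Otherwise a dimensionless margin $K$ controls the answer. When $K$ and the patch lengths exceed a fixed constant, we determine the mean number of stopped waves up to constant factors. It is of order $K^3$ for large patches, the exponent being the inverse of the Kardar–Parisi–Zhang growth exponent, and two other regimes hold for smaller patches. We also prove an exponential tail bound, and show that its rate has the right order for equal patches, up to $\exp(K^{1/4})$ waves.

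## 1 Introduction

The visual system is partly wired before the eyes open. During this period, bursts of activity travel across the retina and provide the brain with spatially correlated input. In stage II these waves are carried by Starburst Amacrine Cells (SACs), coupled by acetylcholine (Ach). Each burst is followed by a slow after-hyperpolarization (sAHP), so that a wave often ends at the edge of a region visited shortly before [2, 3].

Cessac and Matzakou-Karvouniari [1] analysed this competition in a conductance-based model. At intermediate coupling (their regime II) the sAHP landscape stops the waves, while at strong coupling (regime III) activity sweeps the lattice. They report that the patches confining the waves outlive the sAHP itself, and suggest that this spatial memory could matter for development [1, §6.2]. Separately, they note a formal resemblance between their transport equation and the Kardar–Parisi–Zhang (KPZ) equation.

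A natural question follows. *How long does the tissue remember a boundary?* A boundary renews itself, since a stopped wave makes its own side refractory and thereby stops the next wave from the other side. It lasts as long as the two sides keep taking turns. We answer the question for a kinematic idealization of the dynamics of [1], and find that the KPZ exponent governs the answer.

The closest earlier work is by Chialvo, Cecchi and Magnasco [4]. They simulated essentially the same kinematic rules and found that the shape of a wavefront is remembered for longer when noise is stronger. They did not consider stopped waves. Randomly nucleated excitable media were related to growth models by Gravner [5]. The reduction of one patch to polynuclear growth [6] is a case of the coupling of Basdevant and Gerin [7]. Fluctuations in a strip were estimated in [8, 9], and half-space scaling limits are studied in [10, 11].

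Our question requires something else, namely the probability that two independent growing interfaces stay close during many correlation times. Sign changes of KPZ fluctuations have been studied experimentally and numerically [12], and temporal small-ball estimates exist for stochastic heat equations, which are locally Gaussian [13]. We know of no earlier two-sided estimate of this kind at the KPZ scale, and of no earlier lifetime law for a wave boundary.

In section 2 we define the model and state the result. In section 3 we express the survival of a boundary through the rhythms of the two patches. Section 4 gives the estimates needed on one patch. These are adaptations of known methods, and are proved here because we need them uniformly in time and in the patch length. Section 5 contains the main arguments. We discuss the role of Ach coupling, and the limits of the model, in section 6.

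## 2 A kinematic model of stage II retinal waves

### 2.1 The biophysics of refractoriness

We call *age* of a cell the time since its last burst, and retain three observations from [1].

- **(C1)** On the slow time scale, the sAHP conductance is a deterministic function $G_S=u(\text{age})$ (§5.1.3).
- **(C2)** The probability of a noise induced burst is a sharp sigmoid of the conductances (§3.1.2). A neighbour can recruit a cell only if $G_S$ is small enough (§5.2.1).
- **(C3)** Propagation is ballistic in regimes II and III (§4.3.4).

We replace the sigmoid by a step and the lattice by a line. This is a modelling assumption, and our theorem concerns the resulting model.

### 2.2 The model

There are four parameters: a speed $c_w$, an initiation rate $\lambda$ per unit length, a recovery time $\tau$, and an absolute refractory period $\tau_a\in(0,\tau]$.

- **Start.** Each point of a space-time Poisson process $\Pi$ of intensity $\lambda$ launches two opposite fronts, provided the age there exceeds $\tau$.
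- **Propagation.** Fronts move at speed $c_w$ and reset the age to $0$. They disappear when they collide or leave the tissue.
- **Stop.** A front reaching tissue of age less than $\tau_a$ is *stopped* and disappears. Collisions are not counted as stops.

We measure time in units of $(2\lambda c_w)^{-1/2}$ and length in units of $(c_w/2\lambda)^{1/2}$. Then $c_w=1$ and $\lambda=1/2$. The central parameter is
$$K=2\tau_a-\tau, \tag{1}$$
which reads $(2\tau_a-\tau)\sqrt{2\lambda c_w}$ in physical units.

The tissue consists of two intervals, or *patches*, meeting at $x=0$. Their lengths are $L_1\le L_2\le\infty$, in either order. At time $0$ there is no front. The left patch last burst at time $-\tau$, and the right patch at time $-\tau/2+J$, where $|J|<\tau/2$. Thus $J=0$ is exact antiphase. The *lifetime* $N$ is the total number of fronts ever stopped.

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line, and $a\asymp a'$ means $ca'\le a\le Ca'$.

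### 2.3 The lifetime of a boundary

Define $\mathcal N$ by
$$\frac1{\mathcal N}=\frac1{K^3}+\frac1{K^2\sqrt{L_1}}+\frac1K\left(\frac1{L_1}-\frac1{L_2}\right). \tag{2}$$

**Theorem.**

1. *Fronts are stopped only at $x=0$, and none is stopped once a front has crossed this point. If $K\le0$, then $N\le1$.*
2. *Assume $K\ge C$, $L_1\ge C$ and $|J|\le K/4$. Then*
$$\mathbb P(N\ge c\mathcal N)\ge\tfrac12,\qquad \mathbb P(N\ge n)\le Ce^{-cn/\mathcal N}\quad\text{for all }n.$$
*In particular $\mathbb EN\asymp\mathcal N$.*
3. *If moreover $L_1=L_2$, then $\mathbb P(N\ge n)\ge ce^{-Cn/\mathcal N}$ for all $n\le\exp(K^{1/4})$.*

Under the assumptions of part 2, equation (2) contains three regimes.

- **Large patches, $L_1\ge K^2$.** Here $\mathbb EN\asymp K^3$. Independent inter-wave intervals would give $K^2$. The boundary lasts longer because the phase of a large patch wanders only like $n^{1/3}$ after $n$ waves.
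- **Smaller equal patches, $L_1=L_2=L\le K^2$.** Here $\mathbb EN\asymp K^2\sqrt L$. The phases have time to become diffusive.
- **Unequal patches, $L_1\le K^2$ and $L_2\ge2L_1$.** Here $\mathbb EN\asymp KL_1$. The larger patch has a slightly faster rhythm and catches up with the smaller one.

## 3 From single patch dynamics to boundaries

### 3.1 The mechanism of propagation inside a patch

Consider an isolated patch $[0,L]$ whose last burst occurred at $T_0\equiv-\tau$. The time of the $k$-th burst at $x$ is
$$T_k(x)=\min\{t+|x-y|:\ (y,t)\in\Pi,\ y\in[0,L],\ t>T_{k-1}(y)+\tau\}. \tag{3}$$
Indeed, the functions defined by (3) are 1-Lipschitz. Therefore $T_k>T_{k-1}+\tau$ everywhere, and no front is stopped.

Given $T_1,\dots,T_{k-1}$, the points of $\Pi$ above $T_{k-1}$ still form a Poisson process. Hence the law of the sequence $T_k-(k-1)\tau$ does not depend on $\tau$. This is the coupling of [7]. For $\tau=0$, (3) is the polynuclear growth model, which has the following classical description.

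A *path* is a 1-Lipschitz function $t\mapsto\pi(t)$. Its *weight* $|\pi|$ is the number of Poisson points on its graph. Let $h(t)$ be the largest weight of a path in $[0,L]$ which starts anywhere at time $0$ and ends at $(0,t)$. Induction in (3) shows that, for $\tau=0$, $T_k(0)\le t$ if and only if $h(t)\ge k$. For general $\tau$, the times $T_k(0)-(k-1)\tau$ are thus distributed as the jump times of $h$.

### 3.2 The mechanism of wave stop

Until a front crosses $0$, the two patches evolve as if they were isolated, and they are independent. Fronts reach $0$ from the left and from the right at times
$$\alpha_k=X_k+(k-1)\tau,\qquad \beta_k=Y_k+(k-\tfrac12)\tau+J.$$
Here $X_0=Y_0=0$, and the $X_k$, $Y_k$ are the jump times of two independent processes $h$. We write $h_i$ for the process of the patch of length $L_i$.

Two successive arrivals from one side are more than $\tau\ge\tau_a$ apart. If the other side has not burst in between, the second arrival crosses. So $N\ge2n$ requires $\beta_0<\alpha_1<\beta_1<\dots<\beta_n$, with all gaps smaller than $\tau_a$.

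Conversely, suppose that the differences $\alpha_k-\beta_{k-1}$ and $\beta_k-\alpha_k$, $k\le n$, are smaller than $\tau_a$. Two consecutive ones add up to more than $\tau$, so all are positive and the first $2n$ arrivals are stopped. Hence the first $2n$ arrivals are stopped if and only if
$$X_k-Y_{k-1}<\tfrac K2+J\quad\text{and}\quad Y_k-X_k<\tfrac K2-J,\qquad 1\le k\le n. \tag{4}$$
For $k=1$ these inequalities add up to $Y_1<K$, which is impossible when $K\le0$.

Suppose now that a front crosses at time $t^*$, say into the right patch, whose latest burst at $0$ belongs to the line $T_m$. Since $T_m$ is 1-Lipschitz, $t^*+x-T_m(x)\ge\tau_a$ for $x\ge0$. The front is therefore not stopped, and the next burst occurs at time $\min(T_{m+1}(x),t^*+x)$. Joined to the burst line on the left, this is a 1-Lipschitz function on the whole tissue, from which (3) takes over. This proves part 1 of the theorem.

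For $|J|\le K/4$ we use two consequences of (4). In both, $(i,i')$ runs over $(1,2)$ and $(2,1)$. First, (4) gives $|X_k-Y_k|<K$ for $k\le n$, so
$$N\ge2n\ \Longrightarrow\ h_i(t+K)\ge\min(h_{i'}(t),n)\ \text{ for all }t. \tag{5}$$
Second, for any $T$,
$$h_i(T)\ge n\ \text{ and }\ h_i(t+K/8)\ge h_{i'}(t)+1\ \text{ for all }t\le T\ \Longrightarrow\ N\ge2n. \tag{6}$$
Indeed, taking $t=Y_{k-1}$ and $t=X_k$ gives $X_k\le Y_{k-1}+K/8$ and $Y_k\le X_k+K/8$.

## 4 The rhythm of a patch

### 4.1 Setting

Let $G(p,q)$ be the largest weight of a path from $p$ to $q$ in the strip $[0,L]$. A path attaining it is a *geodesic*. For a time interval $I=[a,a']$, put $\ell(I)=G((0,a),(0,a'))$, and let $\bar G(I)$ be the largest weight with both ends free. We abbreviate $I=[0,s]$ by $s$, and write $\ell_L$ when $L$ matters. The function $\ell$ is superadditive, $\bar G$ is subadditive, and
$$h(t+s)-h(t)\ge\ell([t,t+s]). \tag{7}$$

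Let $F(t)$ be the largest weight of a path of duration $t$ in the whole plane, with one end fixed. Lorentz boosts preserve $\Pi$ in law and map paths to paths. They also preserve $d(p,q)=\sqrt{(t_q-t_p)^2-(x_q-x_p)^2}$.

We write $Z\preceq a$ when $\mathbb P(Z>ua)\le Ce^{-cu}$ for all $u\ge0$, or equivalently $\mathbb Ee^{cZ^+/a}\le C$. A bounded number of such bounds can be added.

We use two published results.

- **(E1)** Baik and Rains [14, Theorem 3.1], in Poissonized form. As $s\to\infty$, $(\ell_\infty(s)-s)/(s/2)^{1/3}$ converges in law to the GSE Tracy–Widom distribution, whose support is unbounded above.
- **(E2)** Burke's theorem for Hammersley's process [15]. Take independent Poisson points with intensity $1$ in the quadrant $y,z>0$, intensity $\rho$ on the $y$-axis and intensity $1/\rho$ on the $z$-axis. Let $\mathcal G(y,z)$ be the largest number of points on a weakly increasing path from the origin to $(y,z)$. Then $\mathcal G(y,z)-\mathcal G(y,0)$ is Poisson with mean $z/\rho$.

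### 4.2 Short time scales

**Lemma 1.** *For $0\le\theta\le1$, $\mathbb Ee^{\theta(F(t)-t)}\le e^{\theta^3t}$. Hence $F(t)-t\preceq r^{1/3}$ for $r\ge\max(t,1)$.*

*Proof.* We use an identity of Rains [16], derived as in [17]. In (E2), give both axes the intensity $e^{-\theta/2}$. Weighting by $e^{\theta\mathcal G(y,0)}$ changes the intensity on $[0,y]$ to $e^{\theta/2}$ and produces a factor $e^{2y\sinh(\theta/2)}$. Then (E2) gives
$$\mathbb Ee^{\theta\mathcal G(y,z)}=e^{2(y+z)\sinh(\theta/2)}.$$
With $y=(t+x)/2$ and $z=(t-x)/2$, the bulk points are those of $\Pi$, and the right side depends only on the time $t$.

The best path from time $t$ to the space-time point $(0,2t)$ has a weight distributed as $F(t)$. This weight and the starting point are independent of the points before time $t$. Concatenating paths therefore gives
$$e^{4t\sinh(\theta/2)}\ge e^{2t\sinh(\theta/2)}\,\mathbb Ee^{\theta F(t)}.$$
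Finally, $2\sinh(\theta/2)\le\theta+\theta^3$. ∎

For lower tails we bootstrap by superadditivity, in the spirit of [18].

**Lemma 2.** *Let $u\ge1$ be an absolute constant, and suppose that $\mathbb P(s-\ell_L(s)>us^{1/3})\le4^{-8}$ for all $s\le s_1$. Then $s-\ell_L(s)\preceq s^{1/3}$ for $s\le s_1$. In particular, by (E1), $s-\ell_\infty(s)\preceq s^{1/3}$ for all $s>0$.*

*Proof.* Put $\Phi(s)=\mathbb E\exp[(s-\ell_L(s))/(us^{1/3})]$. For $s\le1$, $\Phi(s)\le e$. In general, separate the event where the exponent exceeds $1$, apply Cauchy–Schwarz, and cut $[0,s]$ into eight equal pieces. Since $2/s^{1/3}=1/(s/8)^{1/3}$, we get $\Phi(s)\le e+4^{-4}\Phi(s/8)^4$. By induction $\Phi\le4$. ∎

**Lemma 3.** *Fix $t$, $x\ge0$, $r>0$, $R\ge1$, $w=Rr^{2/3}$ and $0\le w'\le1.7w$. Outside an event of probability $Ce^{-cR^2}$, every geodesic with $\pi(t)\le x$ and $\pi(t+2r)\le x+w'$ satisfies $\pi(t+r)\le x+w$.*

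*Proof.* There is nothing to prove unless $w<r$, and then $r>1$. Put $p=(x,t)$, $z=(x+w,t+r)$ and $q=(x+w',t+2r)$. Let $\gamma$ be the best path in the plane from $p$ to $q$ staying weakly to the right of the segment $pq$. By a boost, $|\gamma|$ has the law of $\ell_\infty(d(p,q))$.

Suppose that $\pi$, restricted to $[t,t+2r]$, violates the conclusion. The path $\min(\pi,\gamma)$ lies in the strip and has the endpoints of $\pi$, so its weight is at most $|\pi|$. Therefore $\gamma'=\max(\pi,\gamma)$ has weight at least $|\gamma|$. It goes from $p$ to $q$ and passes strictly to the right of $z$.

In space-time coordinates $(\xi,\eta)$ centred at $z$, consider the lines
$$\Lambda_1:\ r\eta=w\xi,\qquad \Lambda_2:\ r\eta=(w'-w)\xi.$$
At $\eta=0$ the path $\gamma'$ is still below $\Lambda_1$. It thus crosses $\Lambda_1$ at a point with $\xi>0$, and that point is above $\Lambda_2$ because $w'<2w$. So $|\gamma'|\le F_1+F_2$, where $F_1$ is the best weight from $p$ to $\Lambda_1$ and $F_2$ the best weight from $\Lambda_2$ to $q$. By boosts, these have the laws of $F(d(p,z))$ and $F(d(z,q))$.

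The function $y\mapsto\sqrt{r^2-y^2}$ has second derivative at most $-1/r$. Hence
$$d(p,q)-d(p,z)-d(z,q)\ge(w-w'/2)^2/r\ge cR^2r^{1/3}.$$
By Lemmas 1 and 2, $\mathbb P(F_1+F_2\ge|\gamma|)\le Ce^{-cR^2}$. ∎

**Lemma 4.** *We have*
$$\mathbb P(\ell_L(s)\ne\ell_\infty(s))\le C\exp(-cL^2s^{-4/3}). \tag{8}$$
*If $p,q$ lie in the strip and are joined by a path of duration $r\le L^{3/2}$, then $d(p,q)-G(p,q)\preceq r^{1/3}$.*

*Proof.* We use the dyadic argument of [19]. We may assume $R:=L/(4s^{2/3})\ge1$. Put $x_k=Rs^{2/3}\sum_{i=1}^k2^{-i/3}<L$. Suppose that a geodesic for $\ell_\infty(s)$ is at most $x_{k-1}$ at all multiples of $2^{1-k}s$. By Lemma 3 with $w'=0$, it is at most $x_k$ at all multiples of $2^{-k}s$, outside an event of probability $C2^k\exp(-cR^24^{k/3})$. Summing over $k$ gives (8).

For $s\le3L^{3/2}$, cut $[0,s]$ into $k$ equal pieces. By (8), $\ell_L=\ell_\infty$ on all of them, except with probability $Ck\exp(-ck^{4/3})$. Fixing $k$ large, and then $u$ large, verifies the hypothesis of Lemma 2. So $s-\ell_L(s)\preceq s^{1/3}$ for $s\le3L^{3/2}$.

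Finally, cut the segment $pq$ where it crosses $x=L/2$, if it does. Each piece has a free band of width $L/2$ on one side. The boost which makes the piece vertical only widens this band. So $G(p,q)$ is at least a sum of two variables with the laws of $\ell_{L/2}(d_1)$ and $\ell_{L/2}(d_2)$, where $d_1+d_2=d(p,q)\le3(L/2)^{3/2}$. ∎

### 4.3 Long time scales

From now on $L$ exceeds a large absolute constant. Put
$$b=L^{3/2},\qquad v=v_L=\lim_{s\to\infty}\frac{\mathbb E\ell(s)}s,\qquad \sigma(s)=\max\big(s^{1/3},\,s^{1/2}L^{-1/4}\big).$$
The two terms of $\sigma$ agree at $s=b$. For $a\ge1$ we have $a^{1/3}\sigma(s)\le\sigma(as)\le a^{1/2}\sigma(s)$. Lemmas 1 and 2 give $v_L\le v_\infty=1$. In the rest of this subsection $L$ is finite.

Call *block* a time interval $I$ of length in $[b,2b]$. For any points $p,q$ of the strip at its two ends,
$$|I|-G(p,q)\preceq\sqrt L,\qquad \bar G(I)-|I|\preceq\sqrt L. \tag{9}$$
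The first bound follows from Lemma 4: go to the abscissa of $q$ in time $b$, which costs $b-d\le L^2/b=\sqrt L$, and then continue vertically. For the second, extend the optimal path backwards to $x=0$ during a time $b$. Its starting point is independent of the earlier points, so the first bound applies to the extension. Lemma 1 bounds the total weight.

Extending at both ends in the same way gives $\mathbb E\ell(s+2b)\ge\mathbb E\bar G(s)+2b-C\sqrt L$. Combining this with superadditivity and subadditivity, and using Lemma 4 for $s\le2b$, we get
$$vs-C\sqrt L\le\mathbb E\ell(s)\le vs\le\mathbb E\bar G(s)\le vs+C\sqrt L,\qquad v\ge1-\frac CL\ge\frac12. \tag{10}$$

Let $s\ge b$, and let $Z$ be $\ell(s)$ or $\bar G(s)$. Cut $[0,s]$ into at most $s/b$ blocks. Resample the points in one block $I$, and mark the new quantities with a prime. If the old optimal path enters and leaves the block at $p$ and $q$, then $Z-Z'\le\bar G(I)-G'(p,q)$. By (9) and symmetry, $|Z-Z'|\preceq\sqrt L$ conditionally on the points outside $I$.

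The martingale differences $D$ obtained by revealing the blocks one at a time thus satisfy $\mathbb E[e^{\theta D}\mid\text{past}]\le e^{C\theta^2L}$ for $|\theta|\le c/\sqrt L$. With (10), this gives
$$\mathbb Ee^{\theta(Z-vs)}\le C\exp\big(C\theta^2s/\sqrt L\big),\qquad |\theta|\le c/\sqrt L,\quad s\ge b. \tag{11}$$

### 4.4 Fluctuations of the rhythm

**Proposition 5.** *Let $C\le L\le\infty$, $f(t)=h(t)-vt$, $t\ge0$ and $s\ge1$.*

- **(a)** $vs-\ell(s)\preceq\sigma(s)$.
- **(b)** $\mathbb E\exp(c|f(t)|/\sigma(s))\le C^{1+t/s}$.
- **(c)** $\mathbb P(|f(t+s)-f(t)|>u\sigma(s))\le Ce^{-cu^{2/3}}$ *for all $u\ge0$.*
- **(d)** *The oscillation of $f$ on $[t,t+s]$ has sixth moment at most $C\sigma(s)^6$.*
- **(e)** *For each $B$ there are $p_B>0$ and $s_B$, independent of $L$, such that $\mathbb P(\ell(s)\ge vs+B\sigma(s))\ge p_B$ for $s\ge s_B$.*

*Proof of (a) and (b).* Part (a) is Lemma 4 for $s\le b$, and (11) for $s\ge b$. The bound on $-f(t)$ in (b) follows from (a) and (7), by cutting $[0,t]$ into $\lceil t/s\rceil$ equal pieces.

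For $f(t)$ and $s\le b$, use $h\le F$, Lemma 1 with $\theta=s^{-1/3}$, and $1-v\le Cs^{-2/3}$. For $s,t\ge b$, use $h\le\bar G$ and (11). The case $t<b<s$ follows from the case $s=b$.

*Proof of (c).* The lower tail of $\Delta=f(t+s)-f(t)$ follows from (a) and (7). For the upper tail, we first show that
$$\Delta\preceq\sigma(s+\min(t,b)). \tag{12}$$
For $t<b$ this follows from (b). For $t\ge b$, let $p$ be the endpoint of a path attaining $\bar G(t-b)$. Then
$$h(t+s)-h(t)\le\bar G([t-b,t+s])-G(p,(0,t)),$$
and (9) and (11) apply, because $p$ is independent of the later points. This proves (12), and hence (c) for $s\ge b$.

Let now $s<b$, $\bar T=\min(t+s,b)$ and $R\ge1$. It suffices to prove
$$\mathbb P(\Delta>CR^3s^{1/3})\le Ce^{-cR^2}.$$
If $\bar T\le8R^3s$, this follows from (12). Otherwise choose $k\ge0$ such that $r=2^{-k}\bar T\in(8R^3s,16R^3s]$.

Reverse time. Then $h(t+s)$ is the weight of an optimal path $\pi$ from $(0,0)$ to time $t+s$, and $h(t)$ is the best weight from $(0,s)$ to that time. We localize $\pi$ scale by scale, as in [20]. For $0\le i\le k$, put
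$$r_i=2^ir,\qquad R_i=2^{i/12}R,\qquad w_i=R_ir_i^{2/3}.$$

We claim that $\pi(r_k)\le w_k$, except with probability $Ce^{-cR_k^2}$. If $\bar T=b$ this is certain, since $w_k\ge L$. It is also certain if $w_k\ge\bar T$. In the remaining case $\bar T=t+s$, and $|\pi|\ge\ell(\bar T)$. A path ending to the right of $(w_k,\bar T)$ stays below the line of slope $dt/dx=w_k/\bar T$ through that point. By a boost, its weight is at most a copy of $F\big((\bar T^2-w_k^2)^{1/2}\big)$. This duration is at most $\bar T-R_k^2\bar T^{1/3}/2$, so Lemmas 1 and 4 give the claim.

Since $w_{i+1}/w_i=2^{3/4}<1.7$, Lemma 3 carries the bound from scale $i+1$ to scale $i$. Thus $\pi(r)\le w_0$, except with probability $\sum_iCe^{-cR_i^2}\le Ce^{-cR^2}$.

Put $q=(\min(w_0,L),r)$, and note that $w_0\le r/2\le r-s$. When $\pi(r)\le w_0$, a geodesic from $(0,s)$ to $q$ must meet $\pi$. Exchanging the two paths after the meeting point gives
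$$h(t+s)-h(t)\le G((0,0),q)-G((0,s),q).$$
The first term is at most $F(r)$, while $d((0,s),q)\ge r-s-2R^2r^{1/3}$. By Lemmas 1 and 4, the right side exceeds $s+3R^2r^{1/3}$ with probability at most $Ce^{-cR^2}$. Since $r\le16R^3s$ and $(1-v)s\le Cs^{1/3}$, (c) follows.

*Proof of (d).* By (c), the largest increment of $f$ over the $2^k$ dyadic subintervals of generation $k$ has $L^6$ norm at most $C2^{k/6}2^{-k/3}\sigma(s)$. Sum over $k$ until the subintervals have length in $[1,2)$. Inside such a subinterval, monotonicity of $h$ bounds the oscillation of $f$ by the modulus of its increment plus $4$.

*Proof of (e).* By (E1) and (8), there are absolute $p,\varepsilon,s_0>0$ such that $\mathbb P(\ell(s)\ge s+s^{1/3})\ge p$ for $s_0\le s\le\varepsilon b$. Joining $k$ independent pieces gives
$$\mathbb P\big(\ell(s)\ge s+k^{2/3}s^{1/3}\big)\ge p^k\qquad\text{if }s_0\le s/k\le\varepsilon b. \tag{13}$$

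For $s\ge b$, cut $[0,s]$ into blocks $I$, and put $\xi_I=\mathbb E[\ell(s)\mid\text{points in }I]-\mathbb E\ell(s)$. Superadditivity and (10) give $\xi_I\ge\ell(I)-|I|-C\sqrt L$. By (13) with a fixed large $k$, $\xi_I\ge\sqrt L$ with probability at least $c$. The $\xi_I$ are mutually orthogonal projections of $\ell(s)-\mathbb E\ell(s)$, so
$$\operatorname{Var}\ell(s)\ge\sum_I\mathbb E\xi_I^2\ge cLs/b=c\sigma(s)^2.$$

By (11), the fourth central moment is at most $C\sigma(s)^4$. The Hölder and Paley–Zygmund inequalities then give $\mathbb P(\ell(s)\ge\mathbb E\ell(s)+c\sigma(s))\ge c$. By (10), when $s/b$ exceeds a large constant, this implies
$$\mathbb P(\ell(s)\ge vs+c\sigma(s))\ge c.$$
For all other $s\ge s_0$, the same bound follows from (13) with bounded $k$. To reach any prescribed $B$, join $k$ pieces once more and use $k\sigma(s/k)\ge\sqrt k\,\sigma(s)$. ∎

### 4.5 Mean rhythm

**Lemma 6.** *For $C\le L_1\le L_2\le\infty$, we have $v_{L_2}-v_{L_1}\asymp1/L_1-1/L_2$.*

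*Proof.* We find the stationary law of the fronts for $\tau=0$ and finite $L$, by a continuum version of the matrix ansatz of [21]. Let $U$ be the shift $Ue_k=e_{k+1}$ on square-summable sequences indexed by $k\ge0$, and let $P$ be the projection on $e_0$. Put
$$D_+=U/2,\quad D_-=U^*/2,\quad \mathsf A=D_-+D_+,\quad \mathsf B=D_--D_+.$$
Then $2D_-D_+=\frac12$ and $2D_+D_--\frac12=-P/2=[\mathsf A,\mathsf B]$. To fronts at $x_1<\dots<x_k$ with velocities $\epsilon_i=\pm1$, assign the nonnegative density
$$\psi=\big\langle e_0,\ e^{x_1\mathsf A}D_{\epsilon_1}e^{(x_2-x_1)\mathsf A}\cdots D_{\epsilon_k}e^{(L-x_k)\mathsf A}e_0\big\rangle.$$
By the Dyson series, its total mass is $\langle e_0,e^{2L\mathsf A}e_0\rangle$.

The identities $D_+^*e_0=D_-e_0=0$ say that no front enters at the ends. The identity $2D_-D_+=\frac12$ matches the flux of newly created pairs with the creation rate. The remaining balance equation requires the following three contributions to add up to zero.

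- **Transport** replaces $D_{\epsilon_i}$ by $-\epsilon_i[\mathsf A,D_{\epsilon_i}]$, summed over $i$.
- **Gain by collision and loss by creation** insert $2D_+D_--\frac12=[\mathsf A,\mathsf B]$ at a position $y$, integrated over $y$. Each gap contributes $\mathsf B$ inserted at its right end, minus $\mathsf B$ inserted at its left end.
- **Exits** insert $D_-$ at $0$, and $D_+$ at $L$.

At the $i$-th front the total is $[\mathsf B-\epsilon_i\mathsf A,D_{\epsilon_i}]=0$. At $0$ it is $D_--\mathsf B=D_+$, and at $L$ it is $\mathsf B+D_+=D_-$. Both vanish against $e_0$.

Integrating these relations along the free motion, and iterating over the number of events, gives $\psi\ge\psi\mathcal P_t$, where $\mathcal P_t$ is the transition semigroup. Only finitely many events occur in finite time, so the two sides have equal mass. Thus $\psi$ is stationary.

Initial fronts add to the variational formula for $h$ an initial height bounded by their number, which has finite mean. So $v_L$ is the stationary exit rate at $0$. The spectral measure of $\mathsf A$ at $e_0$ is the semicircle law, and therefore
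$$v_L=\frac{\langle e_0,\mathsf Ae^{2L\mathsf A}e_0\rangle}{\langle e_0,e^{2L\mathsf A}e_0\rangle}=\frac{\int_{-1}^1y\,e^{2Ly}\sqrt{1-y^2}\,dy}{\int_{-1}^1e^{2Ly}\sqrt{1-y^2}\,dy}.$$
The derivative $dv_L/dL$ is twice the variance of $y$ under this weight. By dominated convergence, $2L(1-y)$ tends to a Gamma$(3/2)$ variable, together with its moments. Hence $dv_L/dL\sim3/(4L^2)$. Integrating, and using $v_L\to1$, proves the lemma. ∎

## 5 The mechanisms of boundary survival and erasure

We now prove parts 2 and 3 of the theorem. Indices $1,2$ refer to the patches, and $\sigma$ is the scale of the shorter one. Since $\sigma$ decreases with $L$, Proposition 5(a)–(d) holds for both patches with this $\sigma$. Put
$$M=\min\big(K^3,K^2\sqrt{L_1}\big),\qquad \delta=v_2-v_1,\qquad n_*=\min(M,K/\delta).$$
Then $\sigma(M)=K$ and $n_*\ge K$. By Lemma 6, $n_*\asymp\mathcal N$.

### 5.1 Survival

Take $T=\varepsilon n_*$. Then $\sigma(T+K)\le\varepsilon^{1/3}K+\sqrt K$, and $\sigma(T)\le\sqrt T$ once $T\ge1$. Choose $\varepsilon$ small, and then $K$ large. By Proposition 5(d), with probability at least $1/2$, both patches satisfy
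$$\sup_{t\le T+K}|f_i(t)|\le K/100,\qquad |f_i(T)|\le T/4.$$
On this event $h_i(T)\ge T/4$, and for $t\le T$,
$$h_i(t+K/8)-h_{i'}(t)\ge K/16-\varepsilon K-K/50\ge1.$$
By (6), $N\ge2\lfloor T/4\rfloor\ge c\mathcal N$.

### 5.2 Erasure by a difference of rhythms

Suppose that $\delta M\ge AK$, where $A$ is a large constant. Then $n_*=K/\delta$ and $\sigma(n_*)\le A^{-1/3}K$. Let $n=xn_*$ with $x\ge4$, and put $t=n/2$.

If $N\ge2n$, then (5) leaves two cases. Either $h_2(t)>n$, so that $f_2(t)\ge n/2\ge xK/2$, or
$$f_1(t+K)-f_2(t)\ge\delta t-K\ge xK/4.$$
In both cases, one of $|f_1(t+K)|$ and $|f_2(t)|$ is at least $xK/8$. Proposition 5(b) with $s=n_*$ gives
$$\mathbb P(N\ge2n)\le2C^{1+x}e^{-cA^{1/3}x}.$$
We fix $A$ so that this is at most $Ce^{-x}$.

### 5.3 Erasure by fluctuations

Suppose now that $\delta M<AK$, so that $n_*\asymp M$. The increments of $h$ have long memory, so we cannot restart the process at regular times. We use instead the independent lower bounds (7). Patch 1 accelerates at independent random times, and the boundary survives only if patch 2 accelerates at every one of them.

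Put $S=M+2K$ and $m=\lfloor n/(2S)\rfloor$. For $0\le k<m$, let $I_k=[kS,(k+1)S]$, and let $I_k'$ be its middle part of length $M$. For a large constant $B$, call $k$

- *lucky* if $\ell_1(I_k')\ge v_2S+BK$;
- *fast* if $h_2((k+1)S)-h_2(kS)\ge v_2S+BK$.

By Lemma 1, both $h_i(n/2)$ are at most $n$, except with probability $2e^{-cn}$. If this holds and $N\ge2n$, then (5) and (7) give
$$h_2((k+1)S)-h_2(kS)\ge h_1((k+1)S-K)-h_1(kS+K)\ge\ell_1(I_k').$$
So every lucky index is fast.

We first show that fast indices are unlikely to form a majority. If more than $m/2$ indices are fast, then (7) gives
$$f_2(mS)+\sum_{k<m}\big(v_2S-\ell_2(I_k)\big)^+\ge mBK/2.$$
The terms of the sum are independent, and $\sigma(S)\le2K$. By Proposition 5(a) and (b), this event has probability at most $C^{1+m}e^{-cBm}$. We fix $B$ so that this is at most $Ce^{-m}$.

Next, $v_2S+BK\le v_1M+(A+B+2)\sigma(M)$. By Proposition 5(e), when $K$ is large, each index is lucky with probability at least an absolute constant $p>0$. These events are independent of one another and of patch 2. Condition on patch 2. If at least $m/2$ indices are not fast, the probability that none of them is lucky is at most $(1-p)^{m/2}$. Altogether,
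$$\mathbb P(N\ge2n)\le2e^{-cn}+Ce^{-m}+(1-p)^{m/2}\le Ce^{-cn/M}.$$
This completes the proof of part 2.

### 5.4 Exceptionally long-lived boundaries

Let $L_1=L_2$, so that $\mathcal N\asymp M$ and the independent processes $f_1,f_2$ have the same law. We show that a typical history has a short description, so that two independent histories share it with sufficient probability. This is a form of the classical relation between metric entropy and small balls, known for Gaussian measures [22].

Let $1\le n\le\exp(K^{1/4})$, $m=\lceil8n/M\rceil$, $T=mM$ and $\kappa=K/100$. Cut $[0,T]$ into $m$ closed intervals of length $M$. Repeatedly bisect any interval longer than $K$ on which $f$ oscillates by more than $\kappa$. This produces a forest of $m$ binary trees. By Proposition 5(d), the mean number of bisections is at most
$$Cm\sum_{k\ge0}2^k\big(\sigma(2^{-k}M)/\kappa\big)^6\le Cm\sum_{k\ge0}2^{-k}.$$

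Call $f$ *good* if the following three conditions hold.

1. The forest has at most $Cm$ nodes.
2. $|f(t')-f(t)|\le\kappa$ whenever $t,t'\le T$ and $|t'-t|\le K$.
3. $|f(T/2)|\le T/8$.

Condition 1 holds with probability at least $3/4$, by Markov's inequality. For condition 2, apply Proposition 5(c) to pairs of integer times and use the monotonicity of $h$. It fails with probability at most $CTKe^{-cK^{1/3}}$, which is small because $T\le8\exp(K^{1/4})+K^3$. Condition 3 fails with small probability by Proposition 5(b), since $\sigma(T)\le\sqrt T$. So $f$ is good with probability at least $1/2$.

The *code* of a good $f$ consists of its forest and of the integers $\lfloor f/\kappa\rfloor$ at the left ends of the leaves. The oscillation on every leaf is at most $\kappa$. So successive integers differ by at most $1$, and the first one is $0$. The forest is specified by one bit per node. There are therefore at most $e^{Cm}$ codes, and Cauchy–Schwarz gives
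$$\mathbb P(f_1,f_2\text{ are good with the same code})=\sum_\omega\mathbb P(f\text{ is good with code }\omega)^2\ge\tfrac14e^{-Cm}.$$

On this event $|f_1-f_2|\le3\kappa$ on $[0,T]$. For $t\le T/2$ we then have
$$h_i(t+K/8)-h_{i'}(t)\ge K/16-4\kappa\ge1,$$
and also $h_i(T/2)\ge T/8\ge n$. By (6), $\mathbb P(N\ge2n)\ge ce^{-Cn/M}$. This proves part 3. ∎

## 6 Discussion

Each cell of the model forgets its past after a time $\tau$, yet a boundary can outlast many such periods. For large patches, and under the assumptions of the theorem, the lifetime in physical parameters is
$$\mathbb EN\asymp(2\tau_a-\tau)^3(\lambda c_w)^{3/2}.$$
More frequent spontaneous bursts thus make the boundary more stable, because they shorten the random wait between recovery and the next wave. This agrees with the noise induced memory observed in [4] for a different quantity.

### 6.1 The effect of varying Ach coupling

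In [1, §5.2.1], a cell can be recruited when the maximal Ach conductance $g_A$ exceeds a threshold $g_{A_0}(G_S)$. This suggests defining $\tau_a$ by $g_{A_0}(u(\tau_a))=g_A$. If the left side decreases with age, the condition $K=0$ becomes
$$g_A^*=g_{A_0}\big(u(\tau/2)\big).$$
Above $g_A^*$, a boundary cannot stop two waves. Below it, the margin $2\tau_a-\tau$ grows as the coupling decreases, which is the direction followed during development. We propose $g_A^*$ as a candidate for the transition between regimes II and III, which is located only numerically in [1]. This identification is an interpretation, and we have not proved it for the conductance-based model.

### 6.2 Link to the Kardar–Parisi–Zhang equation

The analogy in [1] concerns the Ach conductance. In the kinematic model, the field with KPZ fluctuations is the *number of bursts* of a cell.

Our arguments also give a small-ball estimate for growth. For two independent copies of $h$ with $L=\infty$, $K\ge C$ and $T\le\exp(K^{1/4})$,
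$$ce^{-CT/K^3}\le\mathbb P\Big(\sup_{t\le T}|h_1(t)-h_2(t)|\le K\Big)\le Ce^{-cT/K^3}.$$
The lower bound is the coincidence of codes in section 5.4. The upper bound follows as in section 5.3, since on this event the increment of $h_2$ over $I_k$ is at least $\ell_1(I_k')-2K$.

### 6.3 What creates boundaries?

The kinematic model maintains and erases boundaries, but never creates one. A sustained regime II must therefore rely on an effect omitted here. Candidates are premature bursts, variability between cells [2], and the mutual prolongation of bursts emphasized in [1]. The lifetime remains open for gradual recovery, and in two dimensions, where a wave can travel around a boundary.

## References

1. B. Cessac, D. Matzakou-Karvouniari. The non linear dynamics of retinal waves. arXiv:2308.12579.
2. K. J. Ford, M. B. Feller. Assembly and disassembly of a retinal cholinergic network. *Vis. Neurosci.* 29 (2012).
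3. B. Lansdell, K. Ford, J. N. Kutz. A reaction-diffusion model of cholinergic retinal waves. arXiv:1404.7549.
4. D. R. Chialvo, G. A. Cecchi, M. O. Magnasco. Noise-induced memory in extended excitable systems. arXiv:adap-org/9905003.
5. J. Gravner. Recurrent ring dynamics in two-dimensional excitable cellular automata. *J. Appl. Probab.* 36 (1999).
6. M. Prähofer, H. Spohn. Universal distributions for growth processes in 1+1 dimensions and random matrices. *Phys. Rev. Lett.* 84 (2000).
7. A.-L. Basdevant, L. Gerin. Longest increasing paths with gaps. arXiv:1805.09136.
8. P. S. Dey, M. Joseph, R. Peled. Longest increasing path within the critical strip. arXiv:1808.08407.
9. R. Basu, S. Ganguly. Time correlation exponents in last passage percolation. arXiv:1807.09260.
10. D. Dauvergne, L. Zhang. The directed landscape in half-space. arXiv:2604.10020.
11. K. Chen. Half-space polynuclear growth: KPZ universality. arXiv:2611.01475.
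12. K. A. Takeuchi, T. Akimoto. Characteristic sign renewals of Kardar–Parisi–Zhang fluctuations. arXiv:1509.03082.
13. D. Khoshnevisan, K. Kim, C. Mueller. Small-ball constants, and exceptional flat points of SPDEs. *Electron. J. Probab.* 29 (2024).
14. J. Baik, E. M. Rains. The asymptotics of monotone subsequences of involutions. *Duke Math. J.* 109 (2001).
15. E. Cator, P. Groeneboom. Hammersley's process with sources and sinks. *Ann. Probab.* 33 (2005), 879–903.
16. E. M. Rains. A mean identity for longest increasing subsequence problems. arXiv:math/0004082.
17. E. Emrah, C. Janjigian, T. Seppäläinen. Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285.
18. S. Ganguly, M. Hegde. Optimal tail exponents in general last passage percolation via bootstrapping and geodesic geometry. *Probab. Theory Related Fields* 186 (2023).
19. R. Basu, V. Sidoravicius, A. Sly. Last passage percolation with a defect line and the solution of the slow bond problem. arXiv:1408.3464.
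20. R. Basu, S. Sarkar, A. Sly. Coalescence of geodesics in exactly solvable models of last passage percolation. *J. Math. Phys.* 60 (2019).
21. B. Derrida, M. R. Evans, V. Hakim, V. Pasquier. Exact solution of a 1D asymmetric exclusion model using a matrix formulation. *J. Phys. A* 26 (1993).
22. J. Kuelbs, W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116 (1993).
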